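# The HV Metric for Windowed Signals in the Limit of Small Hyperparameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** The HV metric has been proposed as a misfit for full-waveform inversion, with small hyperparameters used to favor transport over pointwise matching. We study the distance between two fixed signals when the hyperparameters are $\delta(\kappa,\lambda,\varepsilon)$ and $\delta\to0$. The signals are continuous and vanish near both ends of the recording window, and neither is a time-warped excerpt of the other. The last condition is open and dense. For every $(\kappa,\lambda,\varepsilon)$, we prove that the zero signal is eventually closer to the data than the synthetic signal is, by a fixed factor. When $\kappa\le2\lambda+9\varepsilon$, we obtain a sharp two-term expansion. Its leading term is an explicit multiple of $\sqrt\delta\log(1/\delta)$ that does not depend on the signals. Its second term involves only weighted energies of the two signals taken separately. In this parameter range, HV reconstructions from such data accumulate on finitely many sets that are independent of the data. In particular, for a short pulse with finitely many lobes, an arbitrarily small amplitude error drives the estimated arrival time toward an end of the window as $\delta\to0$.

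**Keywords:** full-waveform inversion, HV metric, metamorphosis, spurious minima

## 1 Introduction

An inverse problem asks for a model $m$ whose synthetic data $F(m)$ reproduce observed data $g$. In practice one minimizes a misfit $\mathcal D(F(m),g)$. In full-waveform inversion (FWI) [9, 12], the map $F$ solves a wave equation, and the least-squares misfit develops spurious local minima when arrivals are displaced by about a period. The squared Wasserstein distance is convex under translations [2, 3], but it applies only after the traces have been turned into probability densities.

The HV metric needs no such conversion. It belongs to the family of metamorphosis metrics [7, 11] and was analyzed for one-dimensional signals by Han, Slepčev and Yang [5]. It was used for frequency-domain FWI in [14] and for time-domain FWI by Neumann and Yang [8]. Three hyperparameters $(\kappa,\lambda,\varepsilon)$ set the price of horizontal motion relative to amplitude change.

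Neumann and Yang show that the Hessian of the misfit at $f=g$ is positive definite, and that it approaches the least-squares Hessian as the hyperparameters grow [8, Props. 4.5 and 4.8]. For small hyperparameters they give negative Sobolev bounds on band-limited perturbations [8, Thm. 4.1]. They also observe a wide basin of attraction when a wavelet is compared with its exact translates. These statements concern infinitesimal perturbations, or signals that differ by a pure time warp. We ask how far they extend to finite perturbations of other kinds.

We multiply the hyperparameters by $\delta$, write $d_\delta$ for the resulting metric, and let $\delta\to0$. We consider continuous signals $f,g$ that vanish near both ends of the window and are *unrelated*, meaning that neither is a time-warped excerpt of the other. For example, a pulse with finitely many lobes is unrelated to $0.99$ times itself.

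Our first result, Theorem 4.1, holds for all $(\kappa,\lambda,\varepsilon)$. There is a constant $\vartheta>1$, independent of the signals, such that
$$\liminf_{\delta\to0}\frac{d_\delta(f,g)}{d_\delta(0,g)}\ge\vartheta .$$
Thus the zero signal eventually fits the data better than $f$ does, however close $f$ is to $g$.

Our main result, Theorem 4.2, assumes
$$\kappa\le2\lambda+9\varepsilon. \tag{1}$$
Both inversion experiments in [8] have $\kappa=\lambda$ and so satisfy (1). Writing $\check f(x)=f(1-x)$, we prove
$$d_\delta(f,g)=\frac{\sqrt{2\delta}}{D}\left[\log\frac{eD}{2\delta}+\frac12\log\min\big\{N(f)N(\check g),\,N(\check f)N(g)\big\}+o(1)\right]. \tag{2}$$
Here $D$ is an explicit constant, and $N(f)$ is an infimum of weighted integrals of $f^2$.

Nothing in (2) compares $f$ with $g$. The optimal path squeezes $f$ against one end of the window and erases it there, while it grows $g$ from a tiny copy at the other end. Consequently, on the interval that carries the signals, the adjoint source of [8] becomes a positive weight times the synthetic signal.

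The closest earlier result is [5, Lemma 2.2]. It shows, for $\varepsilon=0$ and two distant constant signals, that changing the amplitude on a small set and then stretching that set beats linear interpolation. Our upper bounds use the same idea. Related effects are the contraction seen along geodesics of functional shapes [1] and "pinching" in curve registration [6, 13]. The splitting of a long optimal path into a steady part and two end layers follows the pattern of turnpike and weak KAM theory [4, 10], although we use no theorem from there. We know of no earlier determination of the order, the constant or the second term in (2).

Section 2 fixes notation and recalls the Lagrangian form of the metric. Section 3 determines how fast a flow of given cost can compress a signal. Section 4 proves the two theorems, and Section 5 applies them to a reflection model and a transmission model. Section 6 discusses the scope of the results.

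## 2 Background

### 2.1 Full-Waveform Inversion

We rescale the recording window to $[0,1]$ and denote recording time by $x$. The letter $t$ is reserved for the artificial time along a path of signals.

Fix $W=[\eta_0,1-\eta_0]$ with $0<\eta_0<\frac12$. Let $\mathcal C_W$ be the space of continuous functions on $[0,1]$ that vanish outside $W$, with the uniform norm. Tapered traces belong to such a space. For synthetic traces $F_i(m)$ and observed traces $g_i$, the objective is
$$J_\delta(m)=\sum_{i=1}^{n_r}d_\delta^2\big(F_i(m),g_i\big). \tag{3}$$

Throughout, $\kappa,\varepsilon>0$ and $\lambda\ge0$ are fixed, and $M=\log(1/\delta)$. The positive constants $c,C$ may change from line to line and never depend on $\delta$.

### 2.2 The HV Metric

Let $V=H^2(0,1)\cap H_0^1(0,1)$, with inner product $\langle\cdot,\cdot\rangle$ and norm given by
$$\|v\|^2=\int_0^1\big(\kappa v^2+\lambda v_x^2+\varepsilon v_{xx}^2\big)\,dx .$$
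The HV metric with hyperparameters $\delta(\kappa,\lambda,\varepsilon)$ is
$$d_\delta^2(f,g)=\inf\frac12\int_0^1\big(\delta\|v\|^2+\|z\|_{L^2}^2\big)\,dt .$$
The infimum runs over $v\in L^2(0,1;V)$ and $z\in L^2((0,1)^2)$ such that the weak solution of $\rho_t+v\rho_x=z$ starting from $f$ ends at $g$. The adjoint source used in [8, Lemma 3.1] is $-z(\cdot,0)$ for a minimizing pair.

We use the following facts from [5, Sec. 2]. The function $d_\delta$ is a metric, it is at most the $L^2$ distance, and the infimum is attained. If $\Phi_t$ is the flow of $v$, the weak solution is characterized by
$$\rho(\Phi_t(x),t)=f(x)+\int_0^tz(\Phi_s(x),s)\,ds .$$
Also $d_\delta(f,g)=\sqrt\delta\,d_1(f/\sqrt\delta,g/\sqrt\delta)$, so small hyperparameters are equivalent to large amplitudes.

Since $V\subset C^{1,1/2}$, each $\Phi_t$ is an increasing $C^1$ diffeomorphism of $[0,1]$, and
$$\log\Phi_t'(x)=\int_0^tv_x(\Phi_s(x),s)\,ds. \tag{4}$$

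It is convenient to leave the duration free. A *path* is a field $v\in L^2(0,T;V)$ with any $T>0$. Given a path and signals $f,g$, put
$$\phi=\Phi_T,\qquad r=g\circ\phi-f,\qquad w(x)=\Big(\int_0^T\frac{dt}{\Phi_t'(x)}\Big)^{-1}.$$
The horizontal and vertical costs are
$$\mathcal H=\frac12\int_0^T(1+\|v\|^2)\,dt,\qquad \mathcal V=\frac1{2\delta}\int_0^1r^2w\,dx .$$
Note that $T\le2\mathcal H$ and $\int_0^T\|v\|\,dt\le\mathcal H$.

**Lemma 2.1.** *The rescaled distance $L_\delta:=\sqrt{2/\delta}\;d_\delta$ satisfies $L_\delta(f,g)=\inf(\mathcal H+\mathcal V)$, where the infimum is over all paths.*

*Proof.* Fix $v$ with $T=1$ and put $\zeta(x,t)=z(\Phi_t(x),t)$. We must minimize $\iint\zeta^2\Phi_t'$ subject to $\int_0^1\zeta\,dt=r$. By the Cauchy–Schwarz inequality, the minimum is $\int r^2w$, and it is attained only at
$$z(\Phi_t(x),t)=r(x)w(x)/\Phi_t'(x). \tag{5}$$
Hence $L_\delta^2=\inf_vE$, where $E=\int_0^1\|v\|^2dt+\delta^{-1}\int r^2w$. Running the same flow in time $T$ gives $\mathcal H+\mathcal V=\frac12(T+E/T)$. The infimum of this expression over $T$ is $\sqrt E$. ∎

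Two symmetries preserve $\mathcal H$ and $\mathcal V$. *Time reversal* replaces $(f,g,v)$ by $(g,f,-v(x,T-t))$, and the new weight at $\phi(x)$ is $w(x)/\phi'(x)$. *Reflection* replaces $(f,g,v)$ by $(\check f,\check g,-v(1-x,t))$.

## 3 Compression Rates of the HV Flow

When $\delta$ is small, a residual is affordable only where $w$ is small, that is, where the flow compresses strongly. By (4), compression is governed by the functionals $v\mapsto v'(x)$ on $V$.

### 3.1 Bounds for All Hyperparameters

Let $k_x\in V$ be defined by $\langle k_x,v\rangle=v'(x)$. Put
$$\xi_j=j\pi,\qquad \mu_j=\frac{\xi_j^2}{\kappa+\lambda\xi_j^2+\varepsilon\xi_j^4}\qquad(j\ge1).$$
The functions $\sin\xi_jx$ form an orthogonal basis of $V$. Therefore
$$k_x(y)=\sum_j\frac{2\mu_j}{\xi_j}\cos\xi_jx\,\sin\xi_jy,\qquad \langle k_x,k_y\rangle=2\sum_j\mu_j\cos\xi_jx\,\cos\xi_jy. \tag{6}$$
We define
$$K=\|k_0\|=\Big(2\sum_j\mu_j\Big)^{1/2},\qquad D=\|k_1-k_0\|=\Big(8\sum_{j\text{ odd}}\mu_j\Big)^{1/2},\qquad \bar D=\max_{x,y}\|k_x-k_y\|,$$
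and
$$\gamma(p)=\max\{v'(p):v(p)=0,\ \|v\|\le1\},\qquad \Gamma=\max\Big\{\frac K2,\ \sup_{0<p<1}\gamma(p)\Big\}.$$
Thus $K$ is the best compression rate at an endpoint, and $\gamma(p)$ is the best rate at an interior point that stays at rest.

**Proposition 3.1.**

1. *We have $\|k_x\|\le K$, with equality only for $x\in\{0,1\}$, and $\|k_x-k_y\|^2\le|x-y|/\varepsilon$.*
2. *We have $K<\bar D<2K$.*
3. *The supremum of $\gamma$ on $(0,1)$ is attained, and $\Gamma<K$.*

*Proof.* (1) The first claim follows from (6). The second follows from $v'(y)-v'(x)=\int_x^yv''$.

(2) The function $k_0$ vanishes at both endpoints and has $k_0'(0)=K^2$, so $k_0'(y)<0$ for some $y$. Hence $K^2<\langle k_0-k_y,k_0\rangle\le\bar DK$. By part 1, we have $\bar D\le2K$, and equality would force $k_0=-k_1$. Testing against $\sin2\pi x$ rules this out.

(3) Let $\ell_p\in V$ represent $v\mapsto v(p)$, and put $\beta(p)=\langle k_p,\ell_p\rangle/\|\ell_p\|^2$. Then
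$$\gamma(p)=\|k_p-\beta(p)\ell_p\|, \tag{7}$$
and both $\beta$ and $\gamma$ are continuous on $(0,1)$. If $v(p)=0$, then $v'$ has a zero on each side of $p$. Part 1 therefore gives $\gamma(p)^2\le\min(p,1-p)/\varepsilon$. So the supremum is attained at an interior point, where $\gamma(p)\le\|k_p\|<K$. ∎

A point that starts and ends in the interior may visit the boundary in between. The next lemma shows that the return trip halves the rate it can gain there.

**Lemma 3.1.** *Every path satisfies*
$$\min\{w,\ w/\phi'\}\ge\frac{e^{-K\mathcal H}}{2\mathcal H}\quad\text{on }[0,1]. \tag{8}$$
*If $\Gamma'>\Gamma$ and $U\subset(0,1)$ is compact, there is $c>0$ such that every path satisfies*
$$w(x)\ge\frac{c\,e^{-\Gamma'\mathcal H}}{\mathcal H}\quad\text{whenever }x\in U\text{ and }\phi(x)\in U. \tag{9}$$

*Proof.* The bound (8) follows from (4), the inequality $|v_x|\le K\|v\|$, and time reversal.

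For (9), we first construct $B\in C^1(0,1)$ such that
$$|v'(p)-B'(p)v(p)|\le\Gamma'\|v\|\quad\text{for all }v\in V,\ p\in(0,1). \tag{10}$$
By (7), the value $B'(p)=\beta(p)$ is admissible at every $p$. Since $v(p)/p$ is a value of $v'$ on $(0,p)$,
$$\Big|v'(p)-\frac{v(p)}{2p}\Big|\le\frac12\Big(K+\sqrt{p/\varepsilon}\Big)\|v\| .$$
So $B'(p)=1/(2p)$ is admissible near $0$. Likewise $B'(p)=1/(2(p-1))$ is admissible near $1$. The admissible values at each $p$ form an interval, so a partition of unity yields (10) with
$$B(p)=\tfrac12\log\min(p,1-p)+O(1).$$

Let $p(t)=\Phi_t(x)$. Integrating (10) along the trajectory gives
$$-\log\Phi_t'(x)\le\Gamma'\int_0^t\|v\|-B(p(t))+B(x).$$
Moreover $|\dot p|\le K\|v\|\min(p,1-p)$ and $p(T)\in U$, so
$$-B(p(t))\le\frac K2\int_t^T\|v\|+C.$$
Since $K/2\le\Gamma'$, we obtain $-\log\Phi_t'(x)\le\Gamma'\mathcal H+C$ for all $t$. This implies (9). ∎

### 3.2 The Extremal Velocity

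The unit field
$$v_*=\frac{k_1-k_0}{D}$$
compresses at $0$ and expands at $1$. By (6), it satisfies $v_*(1-x)=v_*(x)$ and $v_*'(1)=-v_*'(0)=D/2$. The next proposition is the only place where (1) is used directly.

**Proposition 3.2.** *Assume (1). Then the following hold for some $c>0$.*

1. *For $0\le x\le y\le1$, we have $D^2-\|k_y-k_x\|^2\ge c\,(x+1-y)$. In particular $\bar D=D$.*
2. *We have $\Gamma<D/2$.*
3. *We have $v_*(x)\le-c\,x(1-x)$ on $[0,1]$.*

*Proof.* Put $b_j=\lambda+\varepsilon\xi_j^2$ and write $\mu_j=1/b_j-\nu_j$. Condition (1) implies $\kappa\le2b_1$. Hence
$$\frac1{b_j}\ge\frac{\pi^2}{b_1\xi_j^2},\qquad 0\le\nu_j=\frac{\kappa}{b_j(\kappa+\xi_j^2b_j)}\le\frac{2}{b_1\xi_j^2}. \tag{11}$$
Let $G_0(s)=\sum b_j^{-1}\cos\xi_js$ and $G_1(s)=\sum\nu_j\cos\xi_js$. On $[0,2]$, up to an additive constant, $G_0$ is a positive multiple of $\cosh\big(\sqrt{\lambda/\varepsilon}\,(1-s)\big)$, or of $(1-s)^2$ if $\lambda=0$. It therefore decreases on $[0,1]$ and is minimal at $1$. We also use the Fourier series
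$$\sum_j\frac{1-\cos\xi_js}{\xi_j^2}=\frac{s(2-s)}4\quad(0\le s\le2),\qquad \sum_{j\text{ odd}}\frac{1-\cos\xi_js}{\xi_j^2}=\frac{|s|}4\quad(|s|\le1). \tag{12}$$

*Part 1.* By (6), $D^2-\|k_y-k_x\|^2=\Delta[G_0]-\Delta[G_1]$, where
$$\Delta[G]=[G(0)-G(2x)]+[G(0)-G(2y)]+2[G(y-x)-G(1)]+2[G(x+y)-G(1)].$$
For $G=G_0$, all four brackets are nonnegative.

Suppose first that $x\le\frac12\le y$. Put $S=x(1-x)+y(1-y)$, so that $x+1-y\le2S$. The first two brackets, with (11) and (12), give $\Delta[G_0]\ge\pi^2S/b_1$. For $|s|\le1$,
$$G_1(1-s)-G_1(1)\le\sum_{j\text{ odd}}\nu_j(1-\cos\xi_js)\le\frac{|s|}{2b_1}.$$
Since $|1-x-y|\le x+1-y$, it follows that
$$\Delta[G_1]\le\frac2{b_1}(S+x+1-y)\le\frac{6S}{b_1}.$$
The difference is at least $(\pi^2-6)S/b_1$, as required.

Suppose next that $x\le y\le\frac12$. Then $G_0(x+y)\ge G_0(2y)$, so the second and fourth brackets give
$$\Delta[G_0]\ge G_0(0)-G_0(1)\ge\frac{\pi^2}{4b_1}.$$
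On the other hand,
$$\Delta[G_1]=8\sum_{j\text{ odd}}\nu_j-2\sum_j\nu_j(\cos\xi_jx-\cos\xi_jy)^2\le\frac2{b_1}.$$
Since $\pi^2/4>2$, the difference is bounded below by a positive constant. The case $\frac12\le x\le y$ follows by symmetry.

*Part 2.* We now know that $K<D$. By Proposition 3.1(3), it suffices to prove $\gamma(p)<D/2$ for each $p\in(0,1)$. Let $v\in V$ satisfy $v(p)=0$ and $v'(p)=1$. Let $q_1\in(0,p)$ and $q_2\in(p,1)$ be the zeros of $v'$ nearest to $p$. Put $m_1=-v(q_1)$ and $m_2=v(q_2)$.

We cut the graph of $v'$ at $p$ and move the two pieces to the ends of the window:
$$u(x)=\begin{cases}v'(p+x),&0\le x\le q_2-p,\\ -v'(p-1+x),&1-p+q_1\le x\le1,\\ 0,&\text{otherwise.}\end{cases}$$
Then $u\in H^1$ and $\|u\|_{L^1}=m_1+m_2$. The function
$$\tilde v(x)=\int_0^1(\mathbf 1_{s<x}-x)\,u(s)\,ds$$
belongs to $V$. Its derivative is $u$ minus the mean of $u$, so $\tilde v'(0)-\tilde v'(1)=2$. Since $\int_0^1(\mathbf 1_{s<x}-x)^2dx\le\frac13$, Minkowski's inequality gives
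$$\|\tilde v\|^2\le\frac\kappa3(m_1+m_2)^2+\int_{q_1}^{q_2}\big(\lambda v'^2+\varepsilon v''^2\big).$$

We have $m_1=-\int_0^{q_1}v'=\int_0^{q_1}xv''$. The Cauchy–Schwarz inequality therefore yields
$$\int_0^{q_1}\big(\lambda v'^2+\varepsilon v''^2\big)\ge(\lambda+3\varepsilon)\frac{m_1^2}{q_1}.$$
In the same way, the integral over $[q_2,1]$ is at least $(\lambda+3\varepsilon)m_2^2/(1-q_2)$. Since $q_1+1-q_2\le1$, these two bounds add up to at least $(\lambda+3\varepsilon)(m_1+m_2)^2$. By (1), this is at least $\frac\kappa3(m_1+m_2)^2$. Thus
$$\|\tilde v\|^2\le\int_0^1\big(\lambda v'^2+\varepsilon v''^2\big)<\|v\|^2,$$
and $2\le D\|\tilde v\|<D\|v\|$. Applying this to a multiple of the maximizer defining $\gamma(p)$ proves the claim.

*Part 3.* Write $-Dv_*=u_0-u_1$, where
$$u_0(x)=\sum_{j\text{ odd}}\frac{4\sin\xi_jx}{b_j\xi_j},\qquad u_1(x)=\sum_{j\text{ odd}}\frac{4\nu_j\sin\xi_jx}{\xi_j}.$$
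The derivative $u_0'(x)=2G_0(x)-2G_0(1-x)$ decreases, so $u_0$ is concave. The series for $u_0(\frac12)$ alternates with decreasing terms, and its first two terms give $u_0(\frac12)\ge8/(3\pi b_1)$. Hence, for $x\le\frac12$,
$$u_0(x)\ge\frac{16x}{3\pi b_1},\qquad |u_1(x)|\le4x\sum_{j\text{ odd}}\nu_j\le\frac x{b_1}.$$
Since $16>3\pi$ and $v_*$ is symmetric, the claim follows. ∎

## 4 The Limit of Small Hyperparameters

### 4.1 Unrelated Signals

**Definition 4.1.** Let $f,g\in\mathcal C_W$. We call $g$ an *excerpt* of $f$ if $f\circ X=g\circ Y$ for some continuous nondecreasing maps $X,Y:[0,1]\to[0,1]$ with $Y$ onto. The signals are *unrelated* if neither is an excerpt of the other.

The zero signal is an excerpt of every signal, so unrelated signals are nonzero. A *lobe* of $f$ is a component of $\{f\ne0\}$. Its *height* is the signed value of largest modulus that $f$ takes there.

**Proposition 4.1.**

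1. *Let $f\in\mathcal C_W$ be nonzero with finitely many lobes. Let $g=\alpha f\circ\Theta\in\mathcal C_W$, where $\alpha\notin\{0,1\}$ and $\Theta$ is an increasing homeomorphism of $[0,1]$. Then $f$ and $g$ are unrelated.*
2. *Unrelated pairs form an open dense subset of $\mathcal C_W\times\mathcal C_W$.*

*Proof.* If $g$ is an excerpt of $f$, then $f$ vanishes at $X(0)$ and $X(1)$. So the ordered list of heights of $g$ is a consecutive block of the list for $f$. In part 1 the two lists have the same finite length and are different, which proves the claim.

For density, approximate both signals by nonzero piecewise linear functions. Then multiply one of them by a factor near $1$ so that they share no height.

For openness, let $g_n$ be an excerpt of $f_n$, with $f_n\to f$ and $g_n\to g$. Reparametrize so that $X_n+Y_n$ is affine. Then $X_n$ and $Y_n$ are $2$-Lipschitz, and a uniformly convergent subsequence shows that $g$ is an excerpt of $f$. ∎

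The next lemma says that a cheap path between unrelated signals must erase part of $f$ and must also create part of $g$.

**Lemma 4.1.** *Let $f,g$ be unrelated. Let $\delta_n\to0$, and let $f_n\to f$ and $g_n\to g$ in $\mathcal C_W$. Consider paths for $(f_n,g_n)$ such that*
$$\limsup_n\frac{\mathcal H_n+\mathcal V_n}{M_n}<\frac1\Gamma .$$
*Then there is $C$ such that, for all large $n$, some points $x_n,y_n\in[0,1]$ satisfy*
$$w_n(x_n)\le C\delta_n\mathcal V_n,\qquad \frac{w_n(y_n)}{\phi_n'(y_n)}\le C\delta_n\mathcal V_n .$$

*Proof.* We have $2\delta\mathcal V=\int r^2w=\int(r^2\phi')(w/\phi')$. It therefore suffices to show that $\int r_n^2$ and $\int r_n^2\phi_n'$ stay bounded away from zero. Time reversal exchanges these two integrals, so we treat the second. Suppose that it tends to zero along a subsequence.

Parametrize the graph of $\phi_n$ by $(X_n(s),Y_n(s))$ with $X_n+Y_n=2s$, $s\in[0,1]$. Both maps are nondecreasing and $2$-Lipschitz, so along a further subsequence they converge uniformly to maps $X,Y$. Then $r_n\circ X_n$ converges uniformly to the continuous function $\bar r=g\circ Y-f\circ X$, and
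$$\int_0^1\bar r^2\,dY=0. \tag{13}$$

Choose $\Gamma'>\Gamma$ and $\sigma>0$ such that $\Gamma'\mathcal H_n\le(1-\sigma)M_n$ for large $n$. Let $S$ be a compact interval on which $0<X<1$ and $0<Y<1$. For large $n$, the sets $X_n(S)$ and $Y_n(S)$ lie in a fixed compact subset of $(0,1)$. By (9),
$$\int_{X_n(S)}r_n^2\,dx\le C\delta_n\mathcal V_n\mathcal H_ne^{\Gamma'\mathcal H_n}\le CM_n^2\delta_n^\sigma\to0 .$$
So $\int_S\bar r^2\,dX=0$. Together with (13) and $dX+dY=2\,ds$, this shows that $\bar r=0$ on the open set $\{0<X<1,\ 0<Y<1\}$.

If $X(s)=0$ with $s>0$, then $Y$ has slope $2$ on $[0,s]$, and (13) gives $\bar r(s)=0$. The same holds if $X(s)=1$ with $s<1$. Thus $\bar r$ vanishes on the interval $\{0<Y<1\}$ and on its closure, which $Y$ maps onto $[0,1]$. This makes $g$ an excerpt of $f$, a contradiction. ∎

We record how these points will be used. Drop the index $n$ and put $p(t)=\Phi_t(x)$ and $q(t)=\Phi_t(y)$. By (4) and the definition of $w$,
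$$\frac{c}{(\delta\mathcal V)^2}\le\frac{\phi'(y)}{w(x)w(y)}=\int_0^T\!\!\int_0^T\exp\Big(\int_0^T\big\langle\mathbf 1_{t>t_2}k_{q(t)}-\mathbf 1_{t<t_1}k_{p(t)},\,v\big\rangle\,dt\Big)\,dt_1\,dt_2. \tag{14}$$

### 4.2 A Lower Bound for All Hyperparameters

**Theorem 4.1.** *Let $\kappa,\varepsilon>0$ and $\lambda\ge0$ be arbitrary. Every nonzero $g\in\mathcal C_W$ satisfies*
$$d_\delta(0,g)=\frac{1+o(1)}K\sqrt{\frac\delta2}\,\log\frac1\delta\qquad(\delta\to0).$$
*If $f,g\in\mathcal C_W$ are unrelated, then*
$$\liminf_{\delta\to0}\frac{d_\delta(f,g)}{d_\delta(0,g)}\ge\vartheta:=\min\Big\{\frac K\Gamma,\ \frac{2K}{\bar D}\Big\}>1 .$$

*Proof.* The unit field $u=-k_0/K$ has $u'(0)=-K$, so $u(p)\le-Kp/2$ on some interval $[0,p_1]$. Run the field $-x(1-x)$ for a fixed time $T_0$, until $W$ lies in $[0,p_1]$. Then run $u$ for time $M/K$.

During the second stage, trajectories from $W$ tend to $0$ exponentially, and $|u'(p)+K|\le\sqrt{p/\varepsilon}$. By (4), $\Phi_{T_0+t}'\le Ce^{-Kt}$ on $W$. Hence $w\le C\delta$ on $W$ for small $\delta$, and
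$$L_\delta(g,0)\le M/K+C\big(1+\|g\|_{L^2}^2\big). \tag{15}$$
Conversely, by (8), a path whose cost is within $1$ of $L_\delta(g,0)$ satisfies
$$CM\ge\mathcal V\ge\frac{\|g\|_{L^2}^2\,e^{-K\mathcal H}}{4\delta\mathcal H}.$$
Since $\mathcal H\le CM$, we get $K\mathcal H\ge M-O(\log M)$. This proves the first claim.

Proposition 3.1 gives $\vartheta>1$. Suppose that $L_\delta(f,g)/M\to\ell<\vartheta/K$ along a sequence $\delta\to0$. Lemma 4.1 applies to paths within $1$ of the infimum. In (14), the vector paired with $v$ has norm at most $\bar D$. So
$$c(\delta\mathcal V)^{-2}\le T^2e^{\bar D\mathcal H}.$$
As $T$ and $\mathcal V$ are $O(M)$, this gives $\bar D\ell\ge2$, a contradiction. ∎

### 4.3 The Limiting Functional

For the rest of Section 4 we assume (1). Let $\mathcal U$ be the set of fields $v$ on $[0,\infty)$ for which
$$\mathcal E(v)=\int_0^\infty\|v-v_*\|^2\,dt<\infty .$$

**Lemma 4.2.** *Let $R>0$ and $x_1<1$. There are $c,C>0$ such that every $v\in\mathcal U$ with $\mathcal E(v)\le R$ has the following properties, for $0\le x\le x_1$ and $t\ge0$.*

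1. *We have $\Phi_t(x)\le Ce^{-ct}$.*
2. *The limit $\chi_v(x)=\lim_{t\to\infty}\Phi_t'(x)/\Phi_t'(0)$ exists, and*
$$\Big|\log\chi_v(x)-\log\frac{\Phi_t'(x)}{\Phi_t'(0)}\Big|\le Ce^{-ct}.$$
3. *We have $1/\Phi_t'(1)\le Ce^{-ct}$, and $I_v:=\int_0^\infty dt/\Phi_t'(1)$ lies in $[c,C]$.*

*Proof.* Put $u=v-v_*$ and $p=\Phi_t(x)$, and note that $\int_0^t\|u\|\le\sqrt{Rt}$. For $x>0$, Proposition 3.2(3) gives
$$\frac d{dt}\log\frac p{1-p}=\frac{v(p,t)}{p(1-p)}\le-c+2K\|u\| .$$
Integration proves part 1.

The time derivative of $\log(\Phi_t'(x)/\Phi_t'(0))$ is $\langle k_p-k_0,v\rangle$. Its modulus is at most $\sqrt{p/\varepsilon}\,(1+\|u\|)$, so part 1 and the Cauchy–Schwarz inequality give part 2.

Part 3 follows from $|\log\Phi_t'(1)-Dt/2|\le K\sqrt{Rt}$. ∎

In particular, $\chi_v$ is positive and continuous on $[0,1)$, with $\chi_v(0)=1$. We define
$$\omega_v(x)=\frac{e^{D\mathcal E(v)/2}\,\chi_v(x)}{I_v},\qquad N(f)=\inf_{v\in\mathcal U}\int_0^1f^2\,\omega_v\,dx. \tag{16}$$
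The functional $N$ depends only on $|f|$, and $N(\alpha f)=\alpha^2N(f)$. The next proposition shows that it favors energy located near $x=0$.

**Proposition 4.2.** *Assume (1). The number $n_0=\inf_v\omega_v(0)$ is positive, and $\omega_v\ge n_0$ on $[0,1)$ for all $v\in\mathcal U$. For each $\eta\in(0,1)$ there is $\sigma_\eta>0$ such that*
$$\omega_v(x)\ge e^{\sigma_\eta}n_0\qquad\text{for all }v\in\mathcal U,\ x\in[\eta,1).$$
*In particular, $n_0\|f\|_{L^2}^2\le N(f)\le C\|f\|_{L^2}^2$ on $\mathcal C_W$.*

*Proof.* With $u=v-v_*$, we have $K\|u\|\le\frac D2\|u\|^2+\frac{K^2}{2D}$. Therefore
$$-\log\Phi_t'(1)\le\frac D2\mathcal E(v)-\frac{D^2-K^2}{2D}\,t .$$
Exponentiating and integrating gives $n_0\ge(D^2-K^2)/(2D)>0$.

Fix $v$ and $x$, and put $p=p(t)=\Phi_t(x)$. Define
$$\theta(t)=\frac1{I_v}\int_t^\infty\frac{ds}{\Phi_s'(1)},\qquad a_y(t)=\frac{(1-\theta(t))k_1-k_y}{D}.$$
Since $\theta$ decays exponentially, the field $\tilde v=a_0=v_*-\theta k_1/D$ belongs to $\mathcal U$. Jensen's inequality for the probability density $-\theta'$, followed by Fubini's theorem, gives
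$$\log\frac{I_{\tilde v}}{I_v}=\log\int_0^\infty\exp\Big(\int_0^t\langle k_1,v-\tilde v\rangle\,ds\Big)(-\theta'(t))\,dt\ge\int_0^\infty\theta\,\langle k_1,v-\tilde v\rangle\,dt .$$
Because $\theta k_1=-D(\tilde v-v_*)$, we also have
$$\frac D2\|v-v_*\|^2-\frac D2\|\tilde v-v_*\|^2+\theta\langle k_1,v-\tilde v\rangle=\frac D2\|v-a_0\|^2 .$$
Combining these with $k_p-k_0=D(a_0-a_p)$, we obtain
$$\begin{aligned}\log\frac{\omega_v(x)}{\omega_{\tilde v}(0)}&\ge\int_0^\infty\Big(\frac D2\|v-a_0\|^2+\langle k_p-k_0,v\rangle\Big)dt\\&=D\int_0^\infty\Big(\frac{\|v\|^2+\|a_0\|^2}2-\langle a_p,v\rangle\Big)dt\\&\ge D\int_0^\infty\|v\|\big(\|a_0\|-\|a_p\|\big)\,dt .\end{aligned}$$

Expanding the squares shows that
$$D^2\big(\|a_0\|^2-\|a_p\|^2\big)=\theta\big(K^2-\|k_p\|^2\big)+(1-\theta)\big(D^2-\|k_1-k_p\|^2\big).$$
By Propositions 3.1(1) and 3.2(1), this is nonnegative. Hence $\omega_v(x)\ge n_0$.

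The same expression is bounded below by a positive constant when $p\in[\eta/2,\eta]$. If $x\ge\eta$, the trajectory crosses that interval by Lemma 4.2(1). Since $|\dot p|\le K\|v\|$, the last integral is then at least a positive constant independent of $v$ and $x$.

The upper bound on $N$ follows by taking $v=v_*$. ∎

We now show that the two ends of a long path near $v_*$ contribute separately.

**Lemma 4.3.** *Let $v$ be a path with $\int_0^T\|v-v_*\|^2\le R$. Let $v^\pm\in\mathcal U$ satisfy $\mathcal E(v^\pm)\le R$ and*
$$v^-(x,t)=v(x,t),\qquad v^+(x,t)=v(1-x,T-t)\qquad\text{for }t\le T/3 .$$
*If $T$ is large, then $\phi(W)\cap W=\emptyset$. For $f,g\in\mathcal C_W$ we then have $2\delta\mathcal V=P+Q$, where*
$$P:=\int f^2w=(1+o(1))\,\frac{\phi'(0)}{I_{v^+}}\int f^2\chi_{v^-},$$
$$Q:=\int(g\circ\phi)^2w=\frac{1+o(1)}{\phi'(1)\,I_{v^-}}\int\check g^2\chi_{v^+}.$$
*For fixed $R$ and $W$, the threshold on $T$ and the errors as $T\to\infty$ are uniform in the fields and signals.*

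*Proof.* Let $\hat v(x,t)=v(1-x,T-t)$ be the reversed and reflected path, with flow $\hat\Phi$. Extend $v$ and $\hat v$ by $v_*$ for $t>T$. Since $v_*$ is symmetric, Lemma 4.2 applies to both. Its first part gives $\phi(W)\cap W=\emptyset$ for large $T$, and then $r^2=f^2+(g\circ\phi)^2$.

We have $\hat\Phi_t'(1)=\Phi_{T-t}'(0)/\phi'(0)$. Hence, for $x\in W$,
$$\frac{\phi'(0)}{w(x)}=\int_0^T\frac{\Phi_{T-t}'(0)}{\Phi_{T-t}'(x)}\,\frac{dt}{\hat\Phi_t'(1)} .$$
By Lemma 4.2, the first factor is bounded, and the range $t\ge T/3$ contributes $o(1)$. For $t\le T/3$, the first factor is $(1+o(1))/\chi_v(x)$. Agreement of the fields up to time $T/3$ gives
$$\chi_v=(1+o(1))\chi_{v^-},\qquad \int_0^{T/3}\frac{dt}{\hat\Phi_t'(1)}=I_{v^+}+o(1).$$
Since $\chi_{v^-}$ and $I_{v^+}$ are bounded above and below, the formula for $P$ follows.

The formula for $Q$ is the same statement for $\hat v$ and $\check g$, because $\hat\Phi_T'(0)=1/\phi'(1)$. ∎

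### 4.4 The Two-Term Expansion

Write $\Lambda(f,g)=\min\{N(f)N(\check g),\,N(\check f)N(g)\}$.

**Theorem 4.2.** *Assume $\kappa\le2\lambda+9\varepsilon$, and let $f,g\in\mathcal C_W$ be unrelated. If $\delta_n\to0$, and $f_n\to f$ and $g_n\to g$ in $\mathcal C_W$, then*
$$d_{\delta_n}(f_n,g_n)=\frac{\sqrt{2\delta_n}}D\left[\log\frac{eD}{2\delta_n}+\frac12\log\Lambda(f,g)+o(1)\right].$$
*For all large $n$, every minimizing geodesic from $f_n$ to $g_n$ satisfies $\phi(W)\cap W=\emptyset$. Its adjoint source $-z(\cdot,0)$ equals a positive function times $f_n$ on $W$.*

*Proof.* We drop the index from $\delta_n$. The expansion is equivalent to
$$D\,L_\delta(f_n,g_n)=2\log\frac{eD}{2\delta}+\log\Lambda(f,g)+o(1). \tag{17}$$
For a path on $[0,T]$, write $\mathcal E=\int_0^T\|v-v_*\|^2$. Since $\|v_*\|=1$ and $D\langle v_*,v\rangle=v_x(1)-v_x(0)$, formula (4) gives
$$D\mathcal H=\frac D2\mathcal E+\log\frac{\phi'(1)}{\phi'(0)}. \tag{18}$$

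*Step 1: the upper bound.* Take $v^\pm\in\mathcal U$ that equal $v_*$ after some time $t_0$. By Lemma 4.2, restricting to such fields does not change the infimum in (16).

For $T\ge3t_0$ and $\tau\in\mathbb R$, define $v$ on the three thirds of $[0,T]$ by
$$v^-(x,t),\qquad v_*(x)+\frac{3\tau}T\,\frac{\sin2\pi x}{2\pi},\qquad v^+(1-x,T-t).$$
There are real constants $c_0,c_1$, independent of $T$ and $\tau$, such that
$$\log\phi'(0)=-\frac{DT}2+\tau+c_0,\qquad \log\phi'(1)=\frac{DT}2+\tau+c_1 .$$
Put $P_0=I_{v^+}^{-1}\int f^2\chi_{v^-}$ and $Q_0=I_{v^-}^{-1}\int\check g^2\chi_{v^+}$, both of which are positive. Choose $T$ and $\tau$ so that
$$\phi'(0)P_0=\frac{Q_0}{\phi'(1)}=\frac{2\delta}D .$$
Then $\tau$ is independent of $\delta$, and $T=2M/D+O(1)$. It follows that $\mathcal E\to\mathcal E(v^-)+\mathcal E(v^+)$. Lemma 4.3 gives $\mathcal V\to2/D$. By (18),
$$D(\mathcal H+\mathcal V)=2\log\frac{eD}{2\delta}+\log\Big(\int f^2\omega_{v^-}\int\check g^2\omega_{v^+}\Big)+o(1).$$
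Optimizing over $v^\pm$, and repeating the construction after reflection, proves the upper bound in (17).

*Step 2: nearly optimal paths stay near $v_*$.* Take any paths with $\mathcal H+\mathcal V\le L_\delta(f_n,g_n)+1/n$. By Step 1,
$$D(\mathcal H+\mathcal V)\le2M+C. \tag{19}$$
Since $2/D<1/\Gamma$, Lemma 4.1 provides points $x,y$ satisfying (14). The quantity $\Lambda$ is invariant under reflection. After splitting into two subsequences and reflecting one of them, we may therefore assume $x\le y$. The flow preserves order, so $p(t)\le q(t)$ for all $t$.

We claim that for all $0\le p\le q\le1$, $a,b\in\{0,1\}$ and $v\in V$,
$$\frac12(1+\|v\|^2)-\frac1D\langle bk_q-ak_p,v\rangle\ge c\big(\|v-v_*\|^2+2-a-b\big). \tag{20}$$
With $k=(bk_q-ak_p)/D$, the left side equals $\frac12\|v-k\|^2+\frac12(1-\|k\|^2)$. So it suffices to show that
$$\|k-v_*\|^2+2-a-b\le C(1-\|k\|^2).$$
If $a=b=1$, Propositions 3.1(1) and 3.2(1) give
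$$\|k-v_*\|^2\le C(p+1-q)\le C(1-\|k\|^2).$$
In the other cases $\|k\|\le K/D<1$, and the bound is immediate. This proves (20).

Apply (20) with $a=\mathbf 1_{t<t_1}$ and $b=\mathbf 1_{t>t_2}$. The exponent in (14) is then at most
$$D\mathcal H-c\mathcal E-c(T-t_1)-ct_2.$$
Integrating over $t_1,t_2$ and taking logarithms gives
$$2M+c\mathcal E\le D\mathcal H+2\log\mathcal V+C. \tag{21}$$
Together with (19), this yields $c\mathcal E+D\mathcal V-2\log\mathcal V\le C$. Hence $\mathcal E$ and $\mathcal V$ are bounded. Now (21) gives $\mathcal H\to\infty$. Since $\mathcal H\le\frac32T+\mathcal E$, we also have $T\to\infty$.

*Step 3: the lower bound.* For $t\le T/2$, put $v^-(x,t)=v(x,t)$ and $v^+(x,t)=v(1-x,T-t)$. Extend both fields by $v_*$, so that $\mathcal E(v^-)+\mathcal E(v^+)=\mathcal E$. Lemma 4.3 and (18) give
$$e^{D\mathcal H}PQ=(1+o(1))\int f_n^2\,\omega_{v^-}\int\check g_n^2\,\omega_{v^+}\ge N(f)N(\check g)-o(1).$$
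The last step uses that the weights $\omega_{v^\pm}$ are uniformly bounded on $W$, by Lemma 4.2. The arithmetic–geometric mean inequality and $s\ge1+\log s$ give
$$D\mathcal V\ge2\cdot\frac{D\sqrt{PQ}}{2\delta}\ge2\log\frac{eD}{2\delta}+\log(PQ).$$
Adding $D\mathcal H$ proves the lower bound in (17).

Finally, Step 2 applies to any sequence of minimizing geodesics, each run in its optimal time $T$. Lemma 4.3 then gives $\phi(W)\cap W=\emptyset$ for large $n$. Thus $r=-f_n$ on $W$, and (5) gives $-z(\cdot,0)=wf_n$ there, with $w$ computed in unit time. ∎

**Remark 4.1.** Under (1), the ratio in Theorem 4.1 converges to $2K/D=\vartheta$, so that lower bound is sharp. The hypothesis that the signals are unrelated cannot simply be dropped. If $g$ is a smooth time warp of $f$, then $d_\delta(f,g)=O(\sqrt\delta)$, as for the exact translates tested in [8, Fig. 2]. If $f=0$, the leading constant is the smaller one of Theorem 4.1.

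Put $N_0(f)=N(f)$ and $N_1(f)=N(\check f)$.

**Corollary 4.1.** *Assume (1). Let $\mathcal S$ be a compact metric space of models, and let $F_i:\mathcal S\to\mathcal C_W$ be continuous. For $\sigma\in\{0,1\}^{n_r}$, define the data-independent set*
$$\mathcal S_\sigma=\operatorname*{arg\,min}_{m\in\mathcal S}\ \prod_{i=1}^{n_r}N_{\sigma_i}\big(F_i(m)\big).$$
*Suppose that $g_i\in\mathcal C_W$ is unrelated to $F_i(m)$ for all $i$ and all $m\in\mathcal S$. Then every limit point, as $\delta\to0$, of minimizers of (3) lies in $\bigcup_\sigma\mathcal S_\sigma$.*

*Proof.* Put $\ell_n=\log(eD/(2\delta_n))$. If $m_n\to m$, Theorem 4.2 gives
$$\frac1{\ell_n}\Big(\frac{D^2}{2\delta_n}J_{\delta_n}(m_n)-n_r\ell_n^2\Big)\to\log\prod_i\Lambda\big(F_i(m),g_i\big).$$
Comparing with constant sequences shows that a limit $m$ of minimizers minimizes this product. The product equals
$$\min_\sigma\ \prod_iN_{1-\sigma_i}(g_i)\ \prod_iN_{\sigma_i}\big(F_i(m)\big).$$
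If $\sigma$ attains the minimum at $m$, then $m\in\mathcal S_\sigma$. ∎

**Remark 4.2.** Suppose that $g_i$ has infinite variation on every subinterval of $W$. Comparing variations in Definition 4.1 shows that $g_i$ is unrelated to every nonzero signal of bounded variation. So, for nonzero $H^1$ synthetic traces, the hypothesis of the corollary holds almost surely once any positive multiple of a Brownian bridge on $W$ is added to exact data.

## 5 Application to Seismic Inversion

We consider two one-parameter problems. In both, the least-squares misfit has the true model as its unique global minimizer.

### 5.1 Reflection Model

Consider a one-dimensional medium with a single interface at known depth, known wave speed above it, and unknown wave speed below it. After the direct wave is muted, the trace is the reflection coefficient times a fixed pulse. Let $\alpha$ be the ratio of the trial coefficient to the true one. With exact data $g$, the objective is
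$$J_\delta(\alpha)=d_\delta^2(\alpha g,g),$$
and the true model is $\alpha=1$. The least-squares objective is a convex parabola.

**Proposition 5.1.** *Let $g\in\mathcal C_W$ be nonzero with finitely many lobes.*

1. *For any hyperparameters and any $\rho\in(0,1)$, the function $J_\delta$ has a local minimizer in $(-\rho,\rho)$ for all small $\delta$.*
2. *Assume (1) and let $0<\alpha_0<1$. For all small $\delta$, no continuous curve along which $J_\delta$ is nonincreasing leads from $\alpha_0$ to $1$.*
3. *For any hyperparameters, suppose that $g$ is Lipschitz and $\delta$ is small. If $J_\delta$ is convex on $[1-\rho,1]$ with $\rho\le1$, then $\rho\le C\delta^{1/3}\log^2(1/\delta)$.*

*Proof.* (1) The function $J_\delta$ is continuous. By Proposition 4.1 and Theorem 4.1, $J_\delta(\pm\rho)>J_\delta(0)$ for small $\delta$. Its minimum over $[-\rho,\rho]$ is therefore attained in the interior.

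(2) Fix $\alpha_1\in(\alpha_0,1)$. By (17) and the homogeneity of $N$,
$$L_\delta(\alpha_1g,g)-L_\delta(\alpha_0g,g)\to\frac2D\log\frac{\alpha_1}{\alpha_0}>0 .$$
Every continuous curve from $\alpha_0$ to $1$ passes through $\alpha_1$.

(3) Put $\rho_0=\delta^{1/3}$ and $f=(1-\rho_0)g$. Near a maximum point of $|g|$, we have $|g|-\|f\|_\infty\ge c\rho_0$ on an interval of length $c\rho_0$. So every path satisfies $\int r^2\phi'\ge c\delta$. By (8), $\mathcal V\ge ce^{-K\mathcal H}/\mathcal H$, and hence $L_\delta(f,g)\ge c$.

On the other hand, (15) and the triangle inequality give $L_\delta((1-\rho)g,g)\le CM$. If $\rho\ge\rho_0$, convexity and $J_\delta(1)=0$ imply $c\le C(\rho_0/\rho)M^2$, which is the claim. ∎

Part 3 limits any extension of the local convexity result in [8]. The region of convexity around the data shrinks at least polynomially as the hyperparameters decrease.

### 5.2 Transmission Model

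In a homogeneous three-dimensional medium, changing the wave speed translates the trace of a point source. Let $\psi$ be a nonzero continuous pulse, supported in $[-1,1]$, with finitely many lobes. For a pulse width $h$, the synthetic traces are
$$f_s(x)=\psi\Big(\frac{x-s}h\Big),\qquad s\in[2h,1-2h].$$
Suppose that the source amplitude is miscalibrated, so that $g=\alpha f_{s^*}$ with $\alpha>0$ and $\alpha\ne1$.

By the Cauchy–Schwarz inequality, least squares still has the unique global minimizer $s^*$. The squared Wasserstein distance between the normalized squares of $f_s$ and $g$ is exactly $(s-s^*)^2$.

**Proposition 5.2.** *Assume (1) and let $\eta\in(0,\frac12)$. There is $h_0>0$, depending only on $\eta$ and $(\kappa,\lambda,\varepsilon)$, with the following property. Fix $h<h_0$, and fix any $\psi$, $s^*$ and $\alpha$ as above. Then, for all sufficiently small $\delta$, every global minimizer of $s\mapsto d_\delta^2(f_s,g)$ lies outside $[\eta,1-\eta]$.*

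*Proof.* Let $\sigma=\sigma_{\eta/2}$ be given by Proposition 4.2, and choose $v\in\mathcal U$ with $\omega_v(0)<e^\sigma n_0$. By continuity, there is $h_0\le\eta/2$ such that $\omega_v<e^\sigma n_0$ on $[0,3h_0]$.

Let $h<h_0$ and $s\ge\eta$. Then $f_s$ is supported in $[\eta/2,1)$, and all the translates have the same $L^2$ norm. Therefore
$$N(f_{2h})<e^\sigma n_0\|f_s\|_{L^2}^2\le N(f_s).$$
In the same way, $N(\check f_{1-2h})<N(\check f_s)$ for $s\le1-\eta$. So both sets $\mathcal S_0$ and $\mathcal S_1$ of Corollary 4.1 avoid $[\eta,1-\eta]$.

By Proposition 4.1 with $W=[h,1-h]$, the data $g$ are unrelated to every $f_s$. If minimizers lay in the compact interval $[\eta,1-\eta]$ along a sequence $\delta\to0$, they would have a limit point there. This would contradict the corollary. ∎

For $\alpha=1$, the HV misfit recovers $s^*$ for every $\delta$. The success of the exact-translate test is therefore unstable under amplitude errors in the limit $\delta\to0$.

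## 6 Conclusion

Small hyperparameters make compression cheap along with transport. For unrelated windowed signals, compression determines the limit. For every choice of $(\kappa,\lambda,\varepsilon)$, the zero signal eventually fits the data better than any fixed unrelated signal. Under (1), the distance separates to second order into a contribution from each signal, and the optimal path matches no part of one with the other. The favorable local properties found in [8] therefore do not extend to a fixed neighborhood of a finite-lobed pulse, uniformly in small hyperparameters.

The results concern the exact metric as $\delta\to0$ with the signals fixed. We have not estimated how small $\delta$ must be. We also make no claim about the computed reconstructions in [8], which use fixed hyperparameters and a few iterations of a local solver initialized by peak matching.

Two extensions remain open. One is the sharp expansion outside the range (1), where our proof applies whenever the three conclusions of Proposition 3.2 hold. The other is the case of signals that do not vanish near the ends of the window.

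## References

1. N. Charon, B. Charlier, A. Trouvé. Metamorphoses of functional shapes in Sobolev spaces. *Found. Comput. Math.* 18 (2018).
2. B. Engquist, B. D. Froese. Application of the Wasserstein metric to seismic signals. *Commun. Math. Sci.* 12 (2014).
3. B. Engquist, B. D. Froese, Y. Yang. Optimal transport for seismic full waveform inversion. *Commun. Math. Sci.* 14 (2016).
4. A. Fathi. Sur la convergence du semi-groupe de Lax–Oleinik. *C. R. Acad. Sci. Paris Sér. I* 327 (1998).
5. R. Han, D. Slepčev, Y. Yang. HV geometry for signal comparison. *Quart. Appl. Math.* 82 (2024). Numbering follows arXiv:2304.11538.
6. J. S. Marron, J. O. Ramsay, L. M. Sangalli, A. Srivastava. Functional data analysis of amplitude and phase variation. *Statist. Sci.* 30 (2015).
7. M. I. Miller, L. Younes. Group actions, homeomorphisms, and matching: a general framework. *Int. J. Comput. Vis.* 41 (2001).
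8. M. Neumann, Y. Yang. HV metric for time-domain full waveform inversion. arXiv:2508.17122 (2025).
9. A. Tarantola. Inversion of seismic reflection data in the acoustic approximation. *Geophysics* 49 (1984).
10. E. Trélat, E. Zuazua. The turnpike property in finite-dimensional nonlinear optimal control. *J. Differential Equations* 258 (2015).
11. A. Trouvé, L. Younes. Local geometry of deformable templates. *SIAM J. Math. Anal.* 37 (2005).
12. J. Virieux, S. Operto. An overview of full-waveform inversion in exploration geophysics. *Geophysics* 74 (2009).
13. W. Wu. Sobolev-regularized objective functions for robust pairwise alignment of functional data. arXiv:2604.11990 (2026).
14. Z. Zeng, M. Neumann, Y. Yang. Robust frequency domain full-waveform inversion via HV-geometry. arXiv:2505.01817 (2025).
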